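# Pricing Adjudication by the Value of the Dispute Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adjudication model of Caragiannis and Schwartzbach, strategic jurors decide a binary dispute by majority and are paid according to how many others agree with them. Known payment functions must be tuned to the jurors' effort functions. We ask what a court can achieve if it knows only the value of a correct verdict, normalized to 1, and the number $n$ of jurors, which we take to be odd and large. We call a payment function $\varepsilon$-efficient if, for every jury, some equilibrium in which nobody leans away from the ground truth has welfare within $\varepsilon$ of the optimum, and every equilibrium of this kind either does so or is $\varepsilon$-close to the unavoidable no-effort equilibrium. We prove that the best possible $\varepsilon$ is $\Theta(\log n/\sqrt n)$. For truthful payment functions with individual transfers of at most $B$, it is $\Theta\big(\log n/\sqrt n+1/\sqrt{\log(e+B\sqrt n)}\big)$. In contrast, payment functions that satisfy the simple equilibrium condition of Caragiannis and Schwartzbach cannot beat $1/2-o(1)$, which is the guarantee of paying nothing.

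## 1 Introduction

We consider a court that hires anonymous jurors and never learns whether their verdict was right. In the model of Caragiannis and Schwartzbach [2023], each juror chooses how much effort to spend on the evidence, the majority decides, and a juror's payment depends only on the fraction of votes that agree with hers. They show how to compute payments that induce a prescribed accuracy when all jurors share one known effort function, up to reflection. They also observe that tuning any of their payment functions requires an estimate of the effort functions, which may be hard to obtain.

A court does know what is at stake in a dispute. If it could verify the verdict, this would be enough: by paying a juror the value of the dispute whenever her vote is both pivotal and correct, it would make her internalize the social benefit of her effort. Cheap jurors would then work hard and expensive ones would not, without the court knowing who is who. This suggests the following question.

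> *Without verification, can one payment function, chosen from the value of the dispute alone, make every jury exert the socially right amount of effort?*

Two obstacles are known. No effort is always an equilibrium, and every equilibrium has a mirror image that favours the wrong alternative [Caragiannis and Schwartzbach, 2023, Lemmas 2 and 3]. We therefore consider the equilibria in which no juror leans away from the ground truth. We require that one of them has welfare within $\varepsilon$ of the optimum. We also require that each of them either has such welfare or is within $\varepsilon$ of the no-effort equilibrium in both accuracy and total effort. The requirement must hold for all juries, with no bound on how different, cheap or expensive the jurors are.

**Our contributions.** We determine the best achievable $\varepsilon$ up to constant factors. In the table, $n$ is odd and large, and a correct verdict is worth 1. A payment function is *truthful* if voting for the ground truth pays at least as much in expectation as voting against it whenever no other juror leans away from it.

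| Payment functions | Best $\varepsilon$ |
|---|---|
| Satisfying the simple equilibrium condition of Caragiannis and Schwartzbach | $1/2-o(1)$ |
| Having only simple equilibria, for every jury | $\Theta(1)$ |
| Truthful, with transfers of at most $B$ per juror | $\Theta\Big(\frac{\log n}{\sqrt n}+\frac1{\sqrt{\log(e+B\sqrt n)}}\Big)$ |
| Unrestricted | $\Theta\big(\frac{\log n}{\sqrt n}\big)$ |

An equilibrium is *simple* if no two jurors lean towards different alternatives. The first row covers the threshold, award/loss sharing and linear programming payments of Caragiannis and Schwartzbach. The third row shows that the loss vanishes even if no transfer exceeds the value of the dispute, in which case it is $\Theta(1/\sqrt{\log n})$. Our payments may be negative, but they are individually rational in expectation.

The factor $\log n$ has a concrete meaning. Imagine that some jurors know the truth and the others toss coins. With unrestricted transfers, agreement among jurors can replace verification once about $\log n$ of them know the truth, even though they are hidden in noise of order $\sqrt n$. A new Bernstein-type inequality (Lemma 10) shows that fewer do not suffice.

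**Related work.** Aligning private and social incentives through transfers goes back to Groves [1973]. Costly information acquisition by voters is studied by Martinelli [2006], among others, and Gersbach et al. [2022] study monetary transfers for committees of identical individuals.

Payments without verification are the subject of peer prediction; see Jurca and Faltings [2009] and, for costly effort, Dasgupta and Ghosh [2013]. Cai et al. [2015] obtain socially optimal effort in regression when the effort functions are known. Liu and Chen [2016] learn a cost distribution over many rounds, and Liu et al. [2023] imitate verification by estimating error rates across many tasks. Chen and Golab [2026] give feasible reward–penalty ratios for majority-based payments in terms of the agents' costs and error rate. We have a single task, one vote per agent and no prior on effort functions. We are not aware of earlier welfare guarantees or lower bounds in this setting.

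Technically, our problem resembles the estimation of nonsmooth functionals [Lepski et al., 1999; Cai and Low, 2011]. The closest work is by Lin et al. [2026], who estimate the sign of the bias of *identically distributed* votes. Our term $1/\sqrt{\log(e+B\sqrt n)}$ reflects the same trade-off between resolution and magnitude as theirs. Their resolution saturates when the total bias of the votes is constant. With non-identical agents, we find that the limit is $\log n$ instead. Our construction borrows the sinc products of Ingham [1934], the moment representation of Euler polynomials [Sun, 2007], and the idea of one-sided band-limited approximation [Vaaler, 1985].

## 2 Modeling assumptions and notation

We use the model of Caragiannis and Schwartzbach. There are $n$ agents, where $n$ is odd and larger than an absolute constant, and we write $N=n-1$. The letter $C$ denotes absolute constants that may change from line to line.

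Agent $i$ exerts effort $\lambda_i\ge0$ and receives a signal that equals the ground truth $T$ with probability $f_i(\lambda_i)$. She votes for her signal with probability $\beta_i$ and against it otherwise. Votes are independent. The function $f_i$ is continuously differentiable with $f_i(0)=1/2$. It is either strictly increasing and strictly concave, or strictly decreasing and strictly convex. A *jury* is a list of $n$ such functions.

An agent receives $p(x)$ when a fraction $x$ of all agents cast her vote. She maximizes her expected payment minus her effort. The *stake* of $p$ is $\max_{1\le j\le n}|p(j/n)|$.

Encode a vote for $T$ by $+1$ and the other vote by $-1$. The *bias* of agent $i$ is her expected vote $\mu_i=(2\beta_i-1)(2f_i(\lambda_i)-1)$. Let $S_i$ be the sum of the other votes, and define
$$q(s)=p\Big(\frac{n+1+s}{2n}\Big)-p\Big(\frac{n+1-s}{2n}\Big),\qquad Q_i=\mathbb E[q(S_i)].$$
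The function $q$ is odd and is defined on the even integers in $[-N,N]$. Up to a term that she cannot influence, the expected utility of agent $i$ is $\mu_iQ_i/2-\lambda_i$.

The least effort that gives bias $\pm\mu$ is $c_i(\mu)$, where $c_i$ is the inverse of $|2f_i-1|$. We identify a strategy profile with its bias vector, taking $\lambda_i=c_i(|\mu_i|)$. Since $c_i$ is convex, a bias $\mu_i\ne0$ is a best response exactly when it has the sign of $Q_i$ and $c_i'(|\mu_i|)=|Q_i|/2$. Bias zero is a best response exactly when $c_i'(0)\ge|Q_i|/2$.

Every positive, continuous, strictly increasing function on $[0,1)$ with infinite integral is the marginal cost $c_i'$ of some agent. We describe juries in this way. An agent is *inert* if $c_i'(0)>\max|q|$; she never exerts effort at equilibrium.

The *accuracy* $\mathcal A(\mu)$ is the probability that the majority is correct. The *welfare* is $W=\mathcal A-\sum_i\lambda_i$, and $\mathrm{OPT}$ is its supremum over all profiles. A profile is *$T$-simple* if $\mu_i\ge0$ for all $i$. Accuracy increases with each bias, so $T$-simple profiles suffice to approach $\mathrm{OPT}$. A profile is

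- *$\varepsilon$-optimal* if $W\ge\mathrm{OPT}-\varepsilon$;
- *$\varepsilon$-idle* if $\mathcal A\le1/2+\varepsilon$ and $\sum_i\lambda_i\le\varepsilon$.

A payment function is **$\varepsilon$-efficient** if, for every jury,

- **(a)** some $T$-simple equilibrium is $\varepsilon$-optimal, and
- **(b)** every $T$-simple equilibrium is $\varepsilon$-optimal or $\varepsilon$-idle.

This property is preserved when $\varepsilon$ increases, and $p\equiv0$ is $1/2$-efficient. A payment function is *truthful* if $Q_i\ge0$ for all $i$ and all $\mu\in[0,1]^n$.

## 3 Equilibrium analysis

In a $T$-simple profile, we may pretend that agent $i$ is *sure* with probability $\mu_i$, in which case she votes for $T$, and that she tosses a fair coin otherwise. Let $K$ be the number of sure agents and $K_i$ the number of sure agents other than $i$. Let $X_m$ be a sum of $m$ independent fair signs. For $0\le k\le N$, define
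$$D(k)=\mathbb E[q(k+X_{N-k})],\qquad P(k)=\Pr[k+X_{N-k}=0].$$
Put $P(n)=0$ and $P_0=P(0)$. When $k$ other agents are sure, $D(k)$ is an agent's private gain from voting for $T$, and $P(k)$ is the social gain. Finally, let $D_y(k)=\mathbb E[D(\mathrm{Bin}(k,y))]$. This is the value of $Q_i$ when $k$ other agents have bias $y$ and the rest have bias zero.

**Lemma 1 (private and social gains).** *In every $T$-simple profile, $Q_i=\mathbb E[D(K_i)]$ and $\mathcal A=\mathbb E[A(K)]$, where $A(k)=\frac12+\frac12\sum_{j<k}P(j)$. In particular, $p$ is truthful if and only if $D\ge0$. Moreover:*

1. *$P$ is non-increasing, $\frac1{2\sqrt n}\le P_0\le\frac1{\sqrt n}$, and $k(P(k-1)-P(k))\le C/\sqrt n$.*
2. *$\partial\mathcal A/\partial\mu_i\le P_0/2$. If $\sum_j\mu_j\le\sqrt N/2$, then also $\partial\mathcal A/\partial\mu_i\ge P_0/4$.*
3. *$D_y(k)=\sum_{j\text{ odd}}b_j\binom kj y^j$ for reals $b_j$ with $\sum_j\binom Nj b_j^2=\mathbb E[q(X_N)^2]$.*

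*Proof.* The formula for $Q_i$ follows by conditioning on the sure agents. Making one more agent sure changes the verdict exactly when the others tie and her coin was wrong. This gives the formula for $\mathcal A$, and also $\partial\mathcal A/\partial\mu_i=\frac12\mathbb E[P(K_i)]$.

We have $P(k)=2^{k-N}\binom{N-k}{N/2}$, so the bounds on $P_0$ are the usual ones for central binomial coefficients. Also, $P(k+1)=\big(1-\frac k{N-k}\big)P(k)$ for $k\le N/2$, and $P$ vanishes beyond $N/2$. Hence
$$P_0\Big(1-\frac{k(k-1)}N\Big)\le P(k)\le P_0e^{-k(k-1)/(2N)},\qquad 0\le P(k)-P(k+1)\le\frac{2k}NP(k).$$
This gives (1). Since $\mathbb E[K_i(K_i-1)]\le(\sum_j\mu_j)^2$, it also gives (2).

For (3), expand $q(v_1+\dots+v_N)=\sum_{J\subseteq[N]}b_{|J|}\prod_{j\in J}v_j$ on $\{-1,1\}^N$. Only odd $|J|$ occur because $q$ is odd. Take expectations, and apply Parseval's identity. ∎

The ideal choice $D=P$ is impossible, since $D(0)=0$. The next lemma shows that it suffices to stay slightly *above* $P$ from some point $L$ onwards.

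**Lemma 2 (efficiency condition).** *Let $12\le L\le\sqrt n$. Suppose that*
$$0\le D(k)\le P(k)+\frac{CL}{(k+L)\sqrt n}\quad\text{for all }k,\qquad D(k)\ge P(k)+\frac L{k\sqrt n}\quad\text{for }k\ge L.\tag{1}$$
*Then $p$ is truthful and $O(L/\sqrt n)$-efficient.*

*Proof.* Truthfulness is immediate. Consider a $T$-simple equilibrium $\mu$ and let $\sigma=\sum_i\mu_i$. No agent prefers zero effort, so $\lambda_i\le\mu_iQ_i/2\le C\mu_i/\sqrt n$. If $\sigma<9L$, the equilibrium is therefore $O(L/\sqrt n)$-idle.

Suppose that $\sigma\ge9L$, and fix $i$. The mean $m$ of $K_i$ is at least $8L$. By Chebyshev's inequality, $K_i\in[m/2,3m/2]$ except with probability at most $4/m\le1/2$. Inside this interval, $D-P\ge2L/(3m\sqrt n)$. Outside it, $D-P\ge-1/\sqrt n$. Thus
$$Q_i-\mathbb E[P(K)]\ge Q_i-\mathbb E[P(K_i)]\ge\frac{L}{3m\sqrt n}-\frac4{m\sqrt n}\ge0.\tag{2}$$

Let $\mu^*$ be any $T$-simple profile, with efforts $\lambda_i^*$ and an independent number $K^*$ of sure agents. The equilibrium conditions give $\lambda_i^*-\lambda_i\ge(\mu_i^*-\mu_i)Q_i/2$. Concavity of $A$ gives $A(K^*)-A(K)\le\frac12P(K)(K^*-K)$. Since $\sum_i\mu_iQ_i=\mathbb E[KD(K-1)]$, we obtain
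$$W(\mu^*)-W(\mu)\le\frac12\sum_i\mu_i^*\big(\mathbb E[P(K)]-Q_i\big)+\frac12\mathbb E\big[K\big(D(K-1)-P(K)\big)\big].$$
The first term is non-positive by (2). The second is $O(L/\sqrt n)$ by (1) and Lemma 1(1). This proves (b).

For (a), we use a potential function [Monderer and Shapley, 1996]. On $T$-simple profiles, let
$$\Phi=\frac12+\frac12\mathbb E\Big[\sum_{j<K}D(j)\Big]-\sum_i\lambda_i.$$
A unilateral deviation changes $\Phi$ and the deviator's utility equally. As a function of the efforts, $\Phi$ is continuous and tends to $-\infty$, so it has a maximizer. The maximizer is an equilibrium, because $Q_i\ge0$ makes negative biases unprofitable.

If it has $\sigma\ge9L$, it is $O(L/\sqrt n)$-optimal by the argument above. Otherwise, $\max\Phi\le1/2+O(L/\sqrt n)$. By (1), $W\le\Phi+LP_0$ at every $T$-simple profile. Hence $\mathrm{OPT}\le1/2+O(L/\sqrt n)$, and the no-effort equilibrium satisfies (a). ∎

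We now turn to necessary conditions. Both come from juries with nearly constant marginal costs.

**Lemma 3 (no overpaying).** *If $p$ is $\varepsilon$-efficient, $1\le m\le n$ and $0<y<1$, then*
$$my\,D_y(m-1)\le\min\{1,myP_0\}+2\varepsilon.$$

*Proof.* We may assume that $Q=D_y(m-1)$ is positive. Take $m$ agents whose marginal cost equals $Q/2$ at $y$ and is arbitrarily close to $Q/2$ on $[0,y]$. Let the others be inert. Bias $y$ for these $m$ agents is an equilibrium, with total effort arbitrarily close to $myQ/2$.

Since $\mathrm{OPT}\ge1/2$, both alternatives in (b) bound the total effort by $\mathcal A-1/2+\varepsilon$. Finally, $\mathcal A-1/2\le\frac12\min\{1,myP_0\}$ by Lemma 1(2). ∎

From now on, we write $\ell=20\varepsilon/P_0$. Note that $\ell\le40\varepsilon\sqrt n$.

**Lemma 4 (no underpaying).** *Let $p$ be $\varepsilon$-efficient, with $\varepsilon>0$. Let $\mu\in[0,1/2]^n$ satisfy $\sum_i\mu_i\le\sqrt N/3$, and suppose that $Q_i>0$ whenever $\mu_i>0$. Then the agents with $Q_i\le P_0/4$ have total bias less than $\ell$.*

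*Proof.* Suppose otherwise. Make the agents with $\mu_i=0$ inert. Give every other agent a marginal cost that equals $Q_i/2$ at $\mu_i$ and is within $\eta$ of it on $[0,3/4]$. Then $\mu$ is an equilibrium. By Lemma 1(2), its accuracy is at least $1/2+5\varepsilon$, so it is not $\varepsilon$-idle.

Now multiply the biases of the agents with $Q_i\le P_0/4$ by $3/2$. By Lemma 1(2), welfare increases by at least $\frac\ell2\big(\frac{P_0}4-\frac{P_0}8-\eta\big)$. This exceeds $\varepsilon$ for small $\eta$, contradicting (b). ∎

These lemmas already rule out the known payment functions. The simple equilibrium condition of Caragiannis and Schwartzbach (their Lemma 4) says precisely that $q$ is non-decreasing.

**Theorem 5 (the cost of simplicity).** *Let $p$ be $\varepsilon$-efficient.*

1. *If $q$ is non-decreasing, then $\varepsilon\ge1/2-4n^{-1/4}$.*
2. *If all equilibria of all juries are simple, then $\varepsilon>1/640$.*

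*Proof.* For (1), assume that $\varepsilon\le1/2$. Lemma 3 with $m=n$ and $y\to1$ gives $\max|q|=q(N)=D(N)\le2/n$. Take a jury whose marginal costs lie in $[2/n,3/n]$ on $[0,1/2]$. Its only equilibrium has no effort. However, the common bias $n^{-1/4}$ costs at most $3n^{-1/4}$ in total and has accuracy at least $1-e^{-\sqrt n/2}$ by Hoeffding's inequality. The claim follows from (a).

For (2), we first show that $q(s)\ge0$ for $s>0$. Otherwise, since $q$ is odd, there are $s_1<s_2$ with $q(s_1)>0>q(s_2)$ and $q=0$ strictly between them. Give bias $y$ to $(N+s_1)/2+1$ agents and bias $-y$ to $(N-s_2)/2+1$ agents, and let the remaining $r=(s_2-s_1)/2-1$ agents be inert. As $y\to1$, the values of $Q_i$ in the first two groups tend to $2^{-r}q(s_1)>0$ and $2^{-r}q(s_2)<0$. For $y$ close to 1, marginal costs equal to $|Q_i|/2$ at $y$ therefore give an equilibrium that is not simple.

Suppose now that $p$ is $\varepsilon$-efficient for $\varepsilon=1/640$. By (1), $q\not\equiv0$. Pairing the outcomes $s$ and $-s$ gives
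$$D_y(N)=(1-y^2)^{N/2}\sum_{s>0}w_s\sinh(s\operatorname{artanh}y),$$
with weights $w_s\ge0$ that are not all zero. The sum is convex in $y\in[0,1)$ and vanishes at zero. At $y=1/\sqrt n$, the prefactor exceeds $1/2$, and Lemma 3 gives $D_y(N)\le2P_0$. Hence $0<D_y(N)\le4P_0y\sqrt n$ for $0<y\le1/\sqrt n$. At the common bias $y=\ell/n$, this is at most $160\varepsilon P_0=P_0/4$, contradicting Lemma 4. ∎

Thus, a payment function with vanishing loss must have non-simple equilibria for some juries.

## 4 Selecting payments for unknown jurors

Our goal is to satisfy (1) with $L$ as small as possible. Fix $L\in[12\ln n,\sqrt n]$ and put $\tau=1/L$.

The main tool is an imaginary noise that cancels coin tosses. Let $Y_k$ be a sum of $k$ independent variables with density $\frac12\operatorname{sech}(\pi y/2)$, independent of all coins. It is symmetric, has variance $k$, and satisfies $\mathbb E[e^{\theta Y_k}]=\cos^{-k}\theta$ for $|\theta|<\pi/2$. In particular, $\mathbb E[e^{\theta|Y_k|}]\le2e^{k\theta^2}$ for $0\le\theta\le1$.

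Call $H$ *band-limited* if $H(z)=\int_{-\tau}^{\tau}e^{\mathrm i\theta z}\,d\nu(\theta)$ for a finite complex measure $\nu$. Since $\mathbb E[e^{\mathrm i\theta X_1}]=\cos\theta$, every such function satisfies
$$\mathbb E[H(z+X_1+\mathrm iY_1)]=H(z).\tag{3}$$
Given an odd band-limited $H$ that is real on the real line, we define
$$q(s)=\mathbb E[H(s+\mathrm iY_N)],\qquad p\Big(\frac{n+1+s}{2n}\Big)=\frac{q(s)}2.\tag{4}$$
This $q$ is real and odd, so (4) is consistent with Section 2. Applying (3) $N-k$ times gives
$$D(k)=\mathbb E[H(k+\mathrm iY_k)].\tag{5}$$

The remaining noise $\mathrm iY_k$ can amplify errors by a factor of order $e^{k\tau^2}$. We need a kernel that decays fast enough to absorb this for all $k\le N$. Write $\operatorname{sinc}z=(\sin z)/z$ and $\mathcal H=\sum_{j\le N}1/j$, and define
$$\kappa(z)=\operatorname{sinc}^4\Big(\frac{\tau z}8\Big)\prod_{j=1}^N\operatorname{sinc}^2\Big(\frac{\tau z}{4j\mathcal H}\Big),\qquad I=\int_{\mathbb R}\kappa(x)\,dx.$$
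This is the characteristic function of a sum $\Theta$ of independent symmetric uniform variables with $|\Theta|\le\tau$. Hence $\kappa$ is even and band-limited. It is non-negative on the real line and at least $1/2$ on $[-L,L]$, so $I\ge L$.

**Lemma 6 (kernel decay).** *For real $x,y$, we have $|\kappa(x+\mathrm iy)|\le C(1+\tau|x|)^{-4}e^{\tau|y|}$. If $0\le k\le N$ and $x\ge k$, then*
$$\mathbb E|\kappa(x+\mathrm iY_k)|\le C(1+\tau x)^{-4}.$$

*Proof.* Apply $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$ to every factor. This gives the first bound. If $x\ge k$, each index $j\le\tau k/(4e\mathcal H)$ contributes a further factor $e^{-2}$. Since $L\ge12\ln n\ge2e\mathcal H$, these factors multiply to at most $e^{2-\tau k/(2e\mathcal H)}\le e^{2-k\tau^2}$. This cancels $\mathbb E[e^{\tau|Y_k|}]\le2e^{k\tau^2}$. ∎

This is where the logarithm enters the upper bound. We build $H$ from two odd band-limited functions:
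$$H_0(z)=\frac2I\,\mathbb E\big[\operatorname{sgn}(X_N)\,\kappa(z-X_N)\big],\qquad H_1(z)=\frac{1-\kappa(z)}z=\int_0^\tau\Pr[|\Theta|>t]\sin(tz)\,dt.$$
The first approximates the social gain, and the second supplies the excess required in (1). Write $G_j(k)=\mathbb E[H_j(k+\mathrm iY_k)]$ and $\omega(k)=k/(L^2+k^2)$. Note that $G_0(0)=G_1(0)=0$. Using $\Pr[X_N=u]\le P_0$ and Lemma 6, we have
$$|H_0(x+\mathrm iy)|\le\frac C{\sqrt n}e^{\tau|y|},\qquad|H_1(x+\mathrm iy)|\le\tau e^{\tau|y|}.\tag{6}$$

**Lemma 7 (main term).** *For $0\le k\le N$, we have $|G_0(k)-P(k)\mathbf 1_{k\ge L}|\le CL\,\omega(k)/\sqrt n$.*

*Proof.* Suppose first that $1\le k<L$. By (6) and Cauchy's estimate on discs of radius $L$, we have $|H_0'(z)|\le C\tau e^{\tau|\operatorname{Im}z|}/\sqrt n$. Since $H_0(0)=0$, the Cauchy–Schwarz inequality gives
$$|G_0(k)|\le\frac{C\tau}{\sqrt n}\,\mathbb E\big[|k+\mathrm iY_k|\,e^{\tau|Y_k|}\big]\le\frac{Ck}{L\sqrt n},$$
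as required.

For $k\ge L$, we must bound the error by $CL/(k\sqrt n)$. By (3),
$$G_0(k)=\frac2I\mathbb E[\kappa(k+X_{N-k})]-\frac2I\mathbb E\big[(1-\operatorname{sgn}X_N)\,\kappa(k-X_N+\mathrm iY_k)\big].\tag{7}$$
Only outcomes with $X_N\le0$ contribute to the second term. By Lemma 6, its absolute value is at most
$$\frac{CP_0}I\sum_{u\ge0}(1+\tau(k+u))^{-4}\le CP_0(1+\tau k)^{-3}\le\frac{CL}{k\sqrt n}.$$

It remains to compare the first term of (7) with $P(k)$. If $k>3N/4$, then $P(k)=0$ and $k+X_{N-k}\ge N/2$. The first term is then at most $CL^3/N^4\le CL/(k\sqrt n)$.

Otherwise, let $m=N-k\ge N/4$ and $\psi(\theta)=I^{-1}\int\kappa(x)e^{-\mathrm i\theta x}dx$. The function $\psi$ vanishes outside $[-\tau,\tau]$ and has $\psi(0)=1$. By Lemma 6, $|\psi'|\le CL$. Since $k+X_m$ is an even integer, Fourier inversion gives
$$P(k)-\frac2I\mathbb E[\kappa(k+X_m)]=\frac1\pi\int_{-\pi/2}^{\pi/2}(1-\psi(\theta))\,e^{\mathrm ik\theta}\cos^m\theta\,d\theta.$$
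We integrate by parts; the boundary terms vanish. Using $|1-\psi(\theta)|\le CL|\theta|$, the absolute value is at most
$$\frac{CL}k\int_{-\pi/2}^{\pi/2}\big(\cos^m\theta+m\theta\sin\theta\cos^{m-1}\theta\big)\,d\theta=\frac{2CL}k\int_{-\pi/2}^{\pi/2}\cos^m\theta\,d\theta=O\Big(\frac L{k\sqrt n}\Big).\qquad∎$$

**Lemma 8 (excess term).** *For $0\le k\le N$, we have $\omega(k)/C\le G_1(k)\le C\omega(k)$.*

*Proof.* Let $k\ge1$. By symmetry of $Y_k$ and Jensen's inequality,
$$\mathbb E\Big[\frac1{k+\mathrm iY_k}\Big]=\mathbb E\Big[\frac k{k^2+Y_k^2}\Big]\in\Big[\frac1{k+1},\frac1k\Big].$$
By Lemma 6, $G_1(k)$ differs from this by at most $C(1+\tau k)^{-4}/k$. Hence there is a constant $a\ge1$ such that $\frac1{4k}\le G_1(k)\le\frac5{4k}$ for $k\ge aL$.

For $k<aL$, we have $1-\operatorname{sinc}^4(\tau k/8)\le1-\kappa(k)\le\tau^2k^2/2$. So $H_1(k)$ is within constant factors of $k\tau^2$, and thus of $\omega(k)$. Moreover,
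$$G_1(k)=\int_0^\tau\Pr[|\Theta|>t]\,\frac{\sin kt}{\cos^kt}\,dt,$$
so $|G_1(k)-H_1(k)|\le\tau(e^{k\tau^2}-1)\le2k\tau^3$. As $\tau\le1/(12\ln n)$, this is negligible compared with $k\tau^2$. ∎

We can now combine the two terms.

**Theorem 9.** *For every $L\in[12\ln n,\sqrt n]$, there is a truthful $O(L/\sqrt n)$-efficient payment function with stake at most $Ce^{n/L^2}/\sqrt n$. At every equilibrium, all agents have non-negative expected utility. At every $T$-simple equilibrium, the total expected payment is at most $\mathcal A-1/2+O(L/\sqrt n)$.*

*Proof.* Use (4) with $H=H_0+\Lambda LH_1/\sqrt n$, where $\Lambda$ is a sufficiently large absolute constant. By (5) and Lemmas 7 and 8,
$$\frac{2L\,\omega(k)}{\sqrt n}\le D(k)-P(k)\mathbf 1_{k\ge L}\le\frac{CL\,\omega(k)}{\sqrt n}.$$
This implies (1), so Lemma 2 applies. The bound on the stake follows from (6) and $\mathbb E[e^{\tau|Y_N|}]\le2e^{n/L^2}$.

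Under (4), agent $i$ is paid her vote times $q(S_i)/2$. Her expected payment is $\mu_iQ_i/2$, so zero effort guarantees her utility zero. At a $T$-simple profile, the total expected payment is $\frac12\mathbb E[KD(K-1)]$. The last claim follows from (1) and $\frac12kP(k-1)\le A(k)-\frac12$. ∎

In other words, up to the error term, the court expects to pay no more than the value that the jury adds to a coin toss.

## 5 Lower bounds

We now show that neither the logarithm nor the large stakes in Theorem 9 can be avoided. By Lemma 1(3), the private gain is a combination of *odd* binomial coefficients. The key fact is that a bounded sequence of this form must leave zero slowly.

**Lemma 10 (slow start).** *Let $M$ be sufficiently large, and let $u_k=\sum_{j\text{ odd}}\alpha_j\binom kj$ satisfy $|u_k|\le U$ for $0\le k\le M$. Then $|u_k|\le CUk/\ln M$ for $0\le k\le M$.*

*Proof.* Let $\rho=2\pi/\ln M<1$. We may assume that $1\le k\le1/\rho$, as the claim is trivial otherwise. Define
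$$R(z)=\sum_{m=0}^Mu_m(1+z)^{-m-1},\qquad F(z)=R(z)-R(-z).$$
For large $|z|$, we have $\sum_{m\ge0}\binom mj(1+z)^{-m-1}=z^{-j-1}$. Hence
$$R(z)=\sum_{j\le M,\ j\text{ odd}}\alpha_jz^{-j-1}+O(z^{-M-2}),\tag{8}$$
and so $F(z)=O(z^{-M-2})$ at infinity.

We first show that $F$ is tiny away from the origin. Consider the domain
$$\Omega=\{|1+z|>1,\ |1-z|>1\}\cup\{\infty\}=\{|\operatorname{Re}(1/z)|<1/2\}.$$
On $\Omega$, we have $|F|\le2U(M+1)$. The function $\phi(z)=\tan(\pi/(2z))$ maps $\Omega$ conformally onto the unit disc and sends $\infty$ to $0$. By the Schwarz lemma, $|F|\le2U(M+1)|\phi|^M$.

On the circle $|z|=4$, we have $|\phi|\le\tan(\pi/8)<1/2$. For $t\ge\rho$, we have $|\phi(\mathrm it)|\le\tanh(\frac14\ln M)\le e^{-2/\sqrt M}$. Therefore
$$|F(z)|\le2U(M+1)e^{-2\sqrt M}\qquad\text{if }|z|=4\text{ or }z\in[\mathrm i\rho,4\mathrm i].\tag{9}$$

Next, we express $u_k$ as a contour integral. Let
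$$h(z)=\sum_{j\text{ odd}}\binom kjz^{j+1},\qquad w(z)=\frac{h(z)-h(\mathrm i\rho)}z.$$
The function $w$ is odd and vanishes at $\pm\mathrm i\rho$. By (8), $2\pi\mathrm i\,u_k=\oint_{|z|=4}wR\,dz$.

Let $\gamma_r$ be the right half of the circle $|z|=r$, oriented upwards. Substituting $z\mapsto-z$ on the left half circle gives $2\pi\mathrm i\,u_k=\int_{\gamma_4}w\,(2R-F)\,dz$. The product $wR$ has no pole in the right half annulus $\rho\le|z|\le4$. We may thus deform $\gamma_4$ into $\gamma_\rho$ and two segments of the imaginary axis. As $w$ is odd, the two segments combine to give
$$2\pi\mathrm i\,u_k=2\int_{\gamma_\rho}wR\,dz+2\int_{\mathrm i\rho}^{4\mathrm i}wF\,dz-\int_{\gamma_4}wF\,dz.$$
In the last two integrals, $|w|\le2\cdot5^k\le2M$. By (9), they are $O(U\rho)$.

For $|z|\le\rho$, we have $|h'(z)|\le2k\rho(1+\rho)^{k-1}\le2ek\rho$. A point $z\in\gamma_\rho$ is within distance $\sqrt2\operatorname{Re}z$ of one of $\pm\mathrm i\rho$, so $|w(z)|\le8k\operatorname{Re}z$. At interior points of $\gamma_\rho$, we also have $|R(z)|\le U/(|1+z|-1)\le U/\operatorname{Re}z$. The first integral is therefore at most $8\pi kU\rho$ in absolute value, which completes the proof. ∎

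The next theorem assumes neither truthfulness nor a bound on the stake.

**Theorem 11.** *Every $\varepsilon$-efficient payment function has $\varepsilon=\Omega(\log n/\sqrt n)$.*

*Proof.* Suppose that $p$ is $\varepsilon$-efficient for $\varepsilon=\delta P_0\ln n$, where $\delta$ is a small constant. Then $\ell=20\delta\ln n$. Put $u_k=D_{1/2}(k)$ and $m=\lfloor\sqrt N/3\rfloor$. Lemma 3 gives
$$u_k\le P_0\Big(1+\frac\ell{5(k+1)}\Big).\tag{10}$$

We first find an index $M\in[m/12,m-1]$ with $u_M>0$. Take $m$ agents whose marginal costs lie in $[P_0/16,P_0/8]$ on $[0,0.4]$ and exceed $\max|q|$ at $1/2$. Let the others be inert. By Lemma 1(2), giving bias $0.4$ to these $m$ agents shows that $\mathrm{OPT}\ge1/2+mP_0/20$. The equilibrium $\mu$ promised by (a) therefore has total bias at least $m/10-2\delta\ln n$. All its biases are below $1/2$.

An agent with $\mu_i>0$ has $Q_i\ge P_0/8$. On the other hand, $Q_i=\mathbb E[u_Z]$, where $Z$ is a sum of independent Bernoulli variables with parameters $2\mu_j$ for $j\ne i$. We have $Z\le m-1$ and $\mathbb E[Z]\ge m/6$. If no index $M$ as above existed, then (10) and Chebyshev's inequality would give
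$$Q_i\le(1+\ell)P_0\Pr[Z<m/12]\le\frac{24(1+\ell)}mP_0<\frac{P_0}8,$$
a contradiction.

Next, we show by downward induction that
$$u_k>P_0/4\qquad\text{for }2\ell\le k\le M.\tag{11}$$
For $k=M$, apply Lemma 4 to $M+1$ agents of bias $1/2$. Now suppose that $u_k>P_0/4\ge u_{k-1}$ for some $k\in[2\ell,M]$. Choose $z\in[0,1)$ with $(1-z)u_{k-1}+zu_k=P_0/4$. Give bias $1/2$ to $k$ agents, bias $z/2$ to one more agent, and bias zero to the rest. The first $k$ agents have $Q_i=P_0/4$ and total bias at least $\ell$. The additional agent has $Q_i=u_k>0$. This contradicts Lemma 4 and proves (11).

Finally, let $U=\max_{k\le M}|u_k|$. By Lemma 1(3), Lemma 10 applies, and $\ln M\ge\frac13\ln n$. For small $\delta$, it gives $|u_k|\le U/10$ for all $k\le2\ell+1$. So $U$ is attained at some $k>2\ell$, where (10) and (11) give $U\le2P_0$. But then $u_{\lceil2\ell\rceil}\le P_0/5$, contradicting (11). ∎

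For the bound in terms of the stake, identical agents suffice. We use Bernstein's classical inequality: a real polynomial of degree at most $d$ that is bounded by $U$ in absolute value on $[-r,r]$ has derivative at most $Ud/\sqrt{r^2-y^2}$ in absolute value at $y\in(-r,r)$.

**Theorem 12.** *Every truthful $\varepsilon$-efficient payment function with stake at most $B$ has $\varepsilon=\Omega\big(1/\sqrt{\log(e+B\sqrt n)}\big)$.*

*Proof.* Let $d=\lceil\ln(e+B\sqrt n)\rceil$. If $d>N$, the claim follows from Theorem 11. Otherwise, suppose that $p$ is $\varepsilon$-efficient for $\varepsilon=1/(20000\sqrt d)$.

By Theorem 5(1), $q\not\equiv0$, so $D\not\equiv0$ by Lemma 1(3). Truthfulness then implies that the odd polynomial $\Gamma(y)=D_y(N)$ is positive on $(0,1)$. Put
$$r=\sqrt{d/(e^3N)},\qquad U=\max\Big\{P_0,\ \max_{[0,r]}\Gamma\Big\}.$$

By Lemma 1(3), the coefficient of $y^j$ in $\Gamma$ has absolute value at most $2B\binom Nj^{1/2}\le2B(eN/j)^{j/2}$. For $|y|\le r$, the terms of degree above $d$ therefore contribute at most
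$$2B\,\frac{|y|}r\sum_{j>d}e^{-j}\le4P_0\frac{|y|}r.$$
The remaining terms form an odd polynomial of degree at most $d$ that is bounded by $5U$ on $[-r,r]$. Integrating Bernstein's inequality gives, for $0\le y\le r$,
$$\Gamma(y)\le5Ud\arcsin(y/r)+4Uy/r\le54\,Uy\sqrt{dn}.$$

Let $y_0=\ell/n$, so that $y_0\le1/(500\sqrt{dn})\le r$. For $y\le y_0$, the last bound gives $\Gamma(y)\le U/8$. For $y_0\le y\le r$, Lemma 3 gives $\Gamma(y)\le P_0+2\varepsilon/\ell=1.1P_0$. Hence $U\le1.1P_0$ and $0<\Gamma(y_0)\le P_0/4$. The profile with common bias $y_0$ contradicts Lemma 4. ∎

**Corollary 13.** *For all sufficiently large odd $n$ and all $B\ge0$, the infimum of the values $\varepsilon$ for which some truthful payment function with stake at most $B$ is $\varepsilon$-efficient is*
$$\Theta\left(\frac{\log n}{\sqrt n}+\frac1{\sqrt{\log(e+B\sqrt n)}}\right).$$
*Over all payment functions, the infimum is $\Theta(\log n/\sqrt n)$.*

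*Proof.* The lower bounds are Theorems 11 and 12. For the upper bound, let $d=\ln(e+B\sqrt n)$. If $d$ is below a suitable constant, use $p\equiv0$. Otherwise, apply Theorem 9 with $L=\max\{12\ln n,\sqrt{2n/d}\}$. The stake is at most $Ce^{d/2}/\sqrt n\le B$. With no bound on the stake, take $L=12\ln n$. ∎

Our guarantees concern $T$-simple equilibria, and we make no claim that the dynamics simulated by Caragiannis and Schwartzbach reach one under our payments. By Theorem 5, any payment function with vanishing loss also has non-simple equilibria, so it would be interesting to know which learning processes avoid them. We also leave open whether dropping truthfulness allows smaller stakes.
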